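# WORST-CASE BANDWIDTH OF THE DUAL HESSIAN FOR INPUT-CONSTRAINED OSCILLATORS AND DIOPHANTINE APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper considers dual decomposition for controllable linear agents with positive definite quadratic costs and box-constrained inputs, coupled through their inputs. We study the largest error in spectral norm, over all horizons, dual variables, and barrier parameters, that results from truncating the Hessian of the log-barrier dual function to a band of $M$ stages. For a single-input planar oscillator that rotates by $\theta$ per stage, with the energy as state cost, this error is within constant factors of $\max\{(j+M\sin^2 j\theta)^{-1}: j\ge1,\ \sin j\theta\neq0\}$. It is of order $1/M$ if $\theta/\pi$ is rational. Otherwise its lower decay exponent is $1/(2\mu-1)$, where $\mu$ is the irrationality exponent of $\theta/\pi$. For orthogonal dynamics in any dimension, with the same state cost, the error tends to zero. It is of order $1/M$ for periodic dynamics, and at least of order $M^{-1/3}$ otherwise.

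**Key words.** dual decomposition, dual Hessian, off-diagonal decay, input saturation, irrationality exponent

**AMS subject classifications.** 49M15, 49M27, 49M29, 15A09, 11J82

## 1. Introduction

Model predictive control of agents that share a resource leads to separable convex problems, which can be solved by pricing the resource. Local inequality constraints make the dual function nonsmooth. Newton steps can then be based on the current active set [4], or on a dual function that is smoothed by a logarithmic barrier [8]. In both cases the dual Hessian is in general dense.

Klintberg and Gros [6] used the theorem of Demko, Moss, and Smith [3] to show that the entries of this Hessian decay exponentially away from the diagonal, and proposed to replace it by a band. Their constants depend on a condition number that can grow without bound as the barrier parameter tends to zero. They report that the decay nevertheless remained fast in their experiments, and that the band is hardly ever indefinite in practice.

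Exponential decay of sensitivities has since been proved for broad classes of dynamic and graph-structured problems; see, e.g., [14, 7, 13]. These results require uniform regularity or controllability of the problem that remains once the active constraints are imposed. Such conditions can fail when the inputs saturate over long stretches of the horizon.

In this paper, we ask how wide the band must be if it is to work for every horizon, every dual variable, and every barrier parameter. Let $\varepsilon(M)$ be the worst truncation error at bandwidth $M$. For asymptotically stable agents, a standard argument shows that it decays exponentially. For agents with undamped modes, we show that it depends on the arithmetic of the frequencies. Our main result, Theorem 4.8, concerns a single-input planar oscillator with angle $\theta$ per stage and the energy as state cost:

$$\varepsilon(M)\asymp\max_{j\ge1,\ \sin j\theta\ne0}\ \frac{1}{j+M\sin^2 j\theta}.\tag{1.1}$$

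An accuracy $\epsilon$ therefore requires a bandwidth of order $\epsilon^{-1}$ if $\theta/\pi$ is rational, and $\epsilon^{-3+o(1)}$ for almost every $\theta$. For suitable $\theta$, the error tends to zero more slowly than any prescribed rate along a sequence of bandwidths.

In any dimension, with orthogonal dynamics and the same state cost, we prove that $\varepsilon(M)\to0$, and that $\varepsilon(M)\asymp1/M$ for periodic dynamics. There is no rate between $M^{-1}$ and $M^{-1/3}$, since nonperiodic dynamics give $\varepsilon(M)\ge cM^{-1/3}$. The lower bounds extend to all positive definite weights and all controllable Lyapunov stable agents with an undamped mode.

The origin of (1.1) is as follows. Two unsaturated inputs that are $j$ stages apart act in almost parallel directions when $\sin j\theta$ is small. They can produce a unit excursion that lasts $j$ stages and leaves an oscillation of amplitude $|\sin j\theta|$, which a second pair removes $M$ stages later. The cost is of order $j+M\sin^2j\theta$. Most of the work lies in showing that no other saturation pattern is worse.

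We use two ideas from elsewhere: barrier sensitivities are convex combinations of active-set sensitivities [12], and iterated relaxed projections have finite path length [5]. Related phenomena are the role of roots of unity in Kalman filtering with random erasures [10], and the knot-independent decay estimates for spline projectors [11]. To our knowledge, a decay law of the form (1.1) has not appeared before.

The paper is organized as follows. Section 2 describes the problem class. Section 3 reduces the question to saturation patterns and gives the lower bounds. Section 4 gives the upper bounds. Section 5 contains consequences for the quasi-Newton method and examples without decay, and section 6 concludes.

**1.1. Notations and terminology.** We write $|\cdot|$ for the Euclidean norm or the cardinality of a set, and $\|\cdot\|$ for the spectral norm. For a matrix $X$ with blocks indexed by stages $t,t'$, the matrix $[X]_M$ keeps the blocks with $|t-t'|\le M$, where $M\ge1$, and $[X]_M^C=X-[X]_M$. Intervals consist of integers, and *edge* $t$ joins $t$ to $t+1$. The positive constants $c,C$ may change between occurrences and depend only on the matrices $A,B,Q,R$ of the agent. We write $f\asymp g$ if $cg\le f\le Cg$.

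## 2. Problem formulation

We consider the problem

$$
\begin{aligned}
\min\quad&\frac12\sum_{k=1}^P\sum_{t=1}^N\big(x_{k,t}^TQ_kx_{k,t}+u_{k,t}^TR_ku_{k,t}\big)\\
\text{s.t.}\quad&\textstyle\sum_{k=1}^PF_ku_{k,t}=e_t,\\
&x_{k,t}=A_kx_{k,t-1}+B_ku_{k,t},\qquad\|u_{k,t}\|_\infty\le1,
\end{aligned}\tag{2.1}
$$

with given initial states $x_{k,0}$. It belongs to the class treated in [6, section 4]. When discussing one agent we drop the index $k$, and let $x_t\in\mathbb R^n$ and $u_t\in\mathbb R^m$. The following is assumed throughout.

*Assumption 2.1.* The matrices $Q$ and $R$ are positive definite, and $(A,B)$ is controllable.

Controllability is not restrictive, since the dual Hessian is unaffected by restriction of its dynamics and weights to the controllable subspace.

DEFINITION 2.2. *An agent is* lossless *if $A$ is orthogonal and $Q=I$. It is* periodic *if, in addition, some positive power of $A$ is the identity. An* oscillator *is a lossless agent with $n=2$ and $m=1$, where $A$ is the rotation by an angle $\theta$ with $\sin\theta\ne0$.*

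Any agent with $A^TQA=Q$ is lossless after a change of coordinates. Sampling $\ddot x+x=u$ with period $\theta$, and penalizing the energy, gives an oscillator.

## 3. Dual decomposition

We eliminate the states of an agent and write its cost as $\frac12u^TWu$ plus affine terms. Thus $u^TWu=\sum_{t=1}^N(x_t^TQx_t+u_t^TRu_t)$, where $x$ is the response to $u$ from $x_0=0$. Scalar inputs are indexed by $i=(t,l)$, where $t$ is the stage and $l$ the component.

We dualize the coupling constraints and add the barrier $-\tau\sum_i\log(1-u_i^2)$, as in [6, 8]. Differentiating the optimality conditions of the subproblems gives the Hessian of the relaxed dual function,

$$\nabla^2d(\lambda,\tau)=\sum_{k=1}^P(I\otimes F_k)(W_k+D_k)^{-1}(I\otimes F_k)^T.\tag{3.1}$$

Here $D$ is diagonal, with $D_{ii}=\tau(1-u_i^*)^{-2}+\tau(1+u_i^*)^{-2}$ at the solution $u^*$ of the subproblem. For one agent with $F=I$, we define

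$$\varepsilon(M)=\sup_{N,\lambda,\tau}\big\|[(W+D)^{-1}]_M^C\big\|.\tag{3.2}$$

It follows that $\|[\nabla^2d]_M^C\|\le\sum_k\|F_k\|^2\varepsilon_k(M)$.

For $P$ identical agents with $F_k=I$ and equal initial states, the supremum of $\|[\nabla^2d]_M^C\|$ is $P\varepsilon(M)$. Moreover, any $\lambda$ minimizes $d(\cdot,\tau)$ for the resource $e=Pu^*$. The worst case is therefore approached on central paths.

### 3.1. Reduction to saturation patterns

For a set $S$ of *free* inputs, let $G_S$ be the inverse of the principal submatrix $W_{SS}$, padded with zeros. The convexity statement below is known; see [12, Lemma 4.6].

PROPOSITION 3.1. *For fixed $N$, each $(W+D)^{-1}$ is a convex combination of the matrices $G_S$, and each $G_S$ is a limit of matrices $(W+D)^{-1}$. Hence $\varepsilon(M)=\sup_{N,S}\|[G_S]_M^C\|$.*

*Proof.* By the Sherman–Morrison formula, increasing one diagonal entry of a positive definite matrix moves its inverse along a line segment. The segment ends at the padded inverse of the matrix with that row and column deleted. Applying this to each $D_{ii}$ in turn gives the first claim.

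Every point $u^*$ of the open cube solves the subproblem for some $\lambda$. Take $u_i^*=0$ for $i\in S$ and $u_i^*=1-\tau$ otherwise, and let $\tau\to0$. Then $D_{ii}\to0$ on $S$ and $D_{ii}\to\infty$ elsewhere. ∎

Since $\|G_S\|\le\|R^{-1}\|$, we always have $\varepsilon(M)\le(2M+2)\|R^{-1}\|$. Small values of $M$ can therefore be absorbed in the constants. For lower bounds, we fix $S$ and let the horizon grow.

PROPOSITION 3.2. *Fix a finite set $S$. Let the columns of $Y$ be a basis of the subspace of those $u\in\mathbb R^S$ for which $u^TW_{SS}u$ stays bounded as $N\to\infty$. Let $W_\infty=\lim Y^TW_{SS}Y$. Then $W_{SS}^{-1}\to YW_\infty^{-1}Y^T$.*

*Proof.* We have $f^TW_{SS}^{-1}f=\max_u(2f^Tu-u^TW_{SS}u)$. The objective is nonincreasing in $N$, and the maximizers are bounded. At a limit point of the maximizers, every one of the objectives is at least the limit of the maxima. This point thus lies in the range of $Y$, and the limit of the maxima is at most $f^TYW_\infty^{-1}Y^Tf$. The reverse inequality follows by restricting $u$ to the range of $Y$. ∎

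For comparison, we record the damped case, which follows from the argument of Combes and Thomas [2].

PROPOSITION 3.3. *If the spectral radius of $A$ is less than one, then $\varepsilon(M)\le Ce^{-cM}$.*

*Proof.* The blocks of $W$ satisfy $\|W_{tt'}\|\le C\rho^{|t-t'|}$ for some $\rho<1$. Let $\Theta$ multiply stage $t$ by $e^{ht}$. For small $|h|$, independent of $N$, we have $\|\Theta W\Theta^{-1}-W\|\le\frac12\lambda_{\min}(R)$. Since $\Theta$ commutes with $D$ and $W+D\succeq\lambda_{\min}(R)I$, it follows that $\|\Theta(W+D)^{-1}\Theta^{-1}\|\le2/\lambda_{\min}(R)$. Using both signs of $h$ shows that the blocks of $(W+D)^{-1}$ decay exponentially, and we sum over the block diagonals. ∎

### 3.2. Lower bounds for undamped modes

In this subsection, $A$ has bounded powers and an eigenvalue of modulus one. We write $A=\operatorname{diag}(A_0,A_s)$, where $A_0\in\mathbb R^{n_0\times n_0}$ carries the eigenvalues of modulus one. Let $B_0$ and $Q_0$ be the corresponding blocks of $B$ and $Q$.

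The mean of $(A_0^t)^TQ_0A_0^t$ over $t\ge0$ is positive definite and invariant under $A_0$. We choose coordinates in which it equals $I$. Then $A_0$ is orthogonal, and summing geometric series gives

$$\Big\|\sum_{t=0}^{p-1}(A_0^t)^TQ_0A_0^t-pI\Big\|\le C\quad\text{for all }p.\tag{3.3}$$

For a lossless agent, $(A_0,B_0)=(A,B)$.

DEFINITION 3.4. *Let $\sigma(q)$ be the least singular value that occurs among the matrices formed by linearly independent columns of $[B_0,A_0B_0,\dots,A_0^{q-1}B_0]$, and let*

$$\omega(M)=\max_{q\ge1}\frac1{q+M\sigma(q)^2}.\tag{3.4}$$

The function $\sigma$ is positive and nonincreasing.

PROPOSITION 3.5. *If $A_0$ has an eigenvalue $e^{\mathrm i\theta}$ that is not a root of unity, then $\sigma(q)\le C/q$.*

*Proof.* By controllability, some column $b$ of $B_0$ has a nonzero component in the eigenspace of $e^{\mathrm i\theta}$. For $j\ge1$, let $\chi$ be the minimal polynomial of $b$ with respect to $A_0^j$, and let $r\le n_0$ be its degree. Its roots are simple, have modulus one, and include the distinct numbers $e^{\pm\mathrm ij\theta}$. The vectors $b,A_0^jb,\dots,A_0^{(r-1)j}b$ are independent.

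The polynomial $\psi(z)=\chi(z)/(z-e^{\mathrm ij\theta})$ is monic of degree $r-1$, and

$$|\psi(A_0^j)b|\le|\psi(e^{\mathrm ij\theta})|\,|b|\le2^{r-1}|\sin j\theta|\,|b|.$$

Hence $\sigma(n_0j)\le C|\sin j\theta|$. For $q\ge n_0$, Dirichlet's theorem provides $j\le q/n_0$ with $|\sin j\theta|\le\pi n_0/q$. ∎

THEOREM 3.6. *Let $A$ have bounded powers and an eigenvalue of modulus one. Then $\varepsilon(M)\ge c\,\omega(M)\ge c/M$. If some eigenvalue of modulus one is not a root of unity, then $\varepsilon(M)\ge cM^{-1/3}$. The bounds hold even for the largest single entry outside the band.*

*Proof.* Fix $q$, and let $\bar q=\max(q,n_0)$. Take columns that attain $\sigma(q)$ and complete them to an invertible matrix $\Psi$, using columns of $A_0^jB_0$ with $j<n_0$. The least singular value $\varsigma$ of $\Psi$ is at most $\sigma(q)$.

If column $l$ of $A_0^jB_0$ occurs in $\Psi$, put the input $(\bar q-j,l)$ in $S_1$. Let $S_2$ be $S_1$ delayed by $p\ge M+\bar q$ stages, and let $S=S_1\cup S_2$. All entries between $S_1$ and $S_2$ lie outside the band.

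The cost stays bounded as $N\to\infty$ exactly when the undamped part of the state vanishes after the last input. This means that

$$u=Y\xi=(\Psi^{-1}\xi,\ -\Psi^{-1}A_0^p\xi),\qquad\xi\in\mathbb R^{n_0}.$$

Such an input has at most $2n_0$ nonzero entries. The undamped part of the state is therefore bounded by $C|u|$, and the norms of the damped part sum to at most $C|u|$. The undamped part equals $A_0^{t-\bar q}\xi$ for $\bar q\le t\le p$, and vanishes for $t\ge p+\bar q$. From (3.3) and $|u|\le\sqrt2|\xi|/\varsigma$, we obtain

$$\|W_\infty-pI\|\le C_0\bar q/\varsigma^2.$$

The set of $p$ with $\|A_0^p-I\|\le1/4$ has bounded gaps, since $A_0^p$ is almost periodic. We can thus choose such a $p$ with

$$M+\bar q+8C_0\bar q/\varsigma^2\le p\le C(M+q/\varsigma^2).$$

Then $\|pW_\infty^{-1}A_0^{-p}-I\|\le3/7$. By Proposition 3.2, the $(S_1,S_2)$ block of $G_S$ tends to $-\Psi^{-1}W_\infty^{-1}A_0^{-p}\Psi^{-T}$. Evaluating this matrix at a unit vector $f$ with $|\Psi^{-T}f|=1/\varsigma$ shows that its norm is at least

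$$\frac4{7p\varsigma^2}\ge\frac c{q+M\sigma(q)^2}.$$

One of its entries is at least $1/n_0$ times this number in modulus. Proposition 3.1 now gives $\varepsilon(M)\ge c\,\omega(M)$. The remaining bounds follow by taking $q=1$, or $q=\lceil M^{1/3}\rceil$ together with Proposition 3.5. ∎

## 4. Numerical structure of the dual Hessian for lossless agents

Throughout this section the agent is lossless, and we work in a rotating frame. For $i=(t,l)$, let $b_i$ be column $l$ of $A^{-t}B$. Then

$$u^TWu=\sum_{t=1}^N\big(|\xi_t|^2+u_t^TRu_t\big),\qquad\xi_t=\sum_{i\text{ at stages}\le t}b_iu_i.\tag{4.1}$$

Fix $N$ and $S$. Let $B_t$ have the columns $b_i$ of the free inputs at stage $t$, let $R_t$ be the corresponding submatrix of $R$, and set $Z_t=B_tR_t^{-1}B_t^T$. If no input is free at stage $t$, or if $t\le0$ or $t=N+1$, we set $Z_t=0$. We extend these definitions by reflection, so that $Z_{N+1+j}=Z_{N+1-j}$.

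Up to orthogonal similarity, the $Z_t$ take finitely many values. Therefore

$$z^TZ_tz\le C|Z_tz|^2\quad\text{for all }t,z.\tag{4.2}$$

### 4.1. Reduction to a local estimate

For an interval $J=[\alpha,\beta]$, let $V(J)$ be the sum of the ranges of $Z_t$, $t\in J$. For a sequence $y$ in $\mathbb R^n$, define

$$U(J)=\sum_{t\in J}y_t^TZ_ty_t,\qquad E(J)=U(J)+\sum_{t=\alpha}^{\beta-1}|y_{t+1}-y_t|^2.$$

We call $y$ *harmonic on $J$* if

$$y_{t+1}-2y_t+y_{t-1}=Z_ty_t,\qquad t\in J.\tag{4.3}$$

The orthogonal projection of such a sequence onto $V(J)$ is again harmonic on $J$. It has the same terms $y_t^TZ_ty_t$, and its increments are no longer. In upper bounds for $U$, we may therefore assume that $y$ takes values in $V(J)$.

PROPOSITION 4.1. *Any sequence $y$ with values in $V(K)$ on an interval $K$ satisfies*

$$\sigma(|K|)^2\max_{t\in K}|y_t|^2\le C|K|\,E(K).\tag{4.4}$$

*Proof.* Choose a basis $b_{(1)},b_{(2)},\dots$ of $V(K)$, where $b_{(r)}$ is a column of $B_{t_r}$ and $t_r\in K$. These vectors come from at most $|K|$ consecutive stages, also in the presence of reflection. Their least singular value is thus at least $\sigma(|K|)$. For $t\in K$,

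$$\sigma(|K|)^2|y_t|^2\le\sum_r(b_{(r)}^Ty_t)^2\le2\sum_r(b_{(r)}^Ty_{t_r})^2+2\|B\|^2\sum_r|y_t-y_{t_r}|^2.$$

The first sum on the right is at most $\|R\|U(K)$. The second is at most $n|K|E(K)$, by the Cauchy–Schwarz inequality. ∎

If $|J|=3L$, we denote the middle third of $J$ by $J^\circ$. The next result turns a local estimate into a bound in spectral norm.

LEMMA 4.2. *Let $M\ge3$ and $L=\lfloor M/3\rfloor$. Suppose that*

$$U(J^\circ)\le\Gamma E(J)\tag{4.5}$$

*for all $N$ and $S$, all intervals with $|J|=3L$, and all $y$ harmonic on $J$. Then $\varepsilon(M)\le C\Gamma$.*

*Proof.* Equip $\mathbb R^S$ with the inner product $\langle u,v\rangle=u^TWv$. The columns $g_i$ of $G_S$, $i\in S$, satisfy $\langle g_i,v\rangle=v_i$ and $(G_S)_{ii'}=\langle g_i,g_{i'}\rangle$.

For $k\ge1$, let $J_k^\circ=[N-kL+1,N-(k-1)L]$, and let $J_k=[\alpha,\beta]$ have this middle third. Let $\mathcal H_k$ consist of the $u\in\mathbb R^S$ for which $u_t$ and $\xi_t$ vanish at all stages of $[1,N]\setminus J_k$. Equivalently, $u$ is supported in $J_k$, and $\sum_ib_iu_i=0$ if $\beta<N$. Let $\Pi_k$ be the orthogonal projector onto $\mathcal H_k^\perp$. For inputs $i$ in $J_k^\circ$, set $h_i=\Pi_kg_i$, and let $\widehat G$ be the Gram matrix of all the $h_i$.

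*Step 1: $\widehat G$ agrees with $G_S$ outside the band.* Let $i$ lie in $J_k^\circ$ and $i'$ in $J_{k'}^\circ$, more than $M$ stages apart. Then $|k-k'|\ge3$, so $J_k$ and $J_{k'}$ are disjoint. By (4.1), $\mathcal H_k\perp\mathcal H_{k'}$. Also $g_i\perp\mathcal H_{k'}$ and $g_{i'}\perp\mathcal H_k$. Since $g_i-h_i\in\mathcal H_k$ and $g_{i'}-h_{i'}\in\mathcal H_{k'}$, we get $\langle h_i,h_{i'}\rangle=\langle g_i,g_{i'}\rangle$.

*Step 2: $\|\widehat G\|\le C\Gamma$.* Let $v\in\mathbb R^S$ and $u=\Pi_kv$, and let $\xi$ be associated with $u$ by (4.1). Orthogonality to $\mathcal H_k$ means that there is a vector $\eta$, equal to zero if $\beta\ge N$, such that $(Wu)_i=b_i^T\eta$ for the free inputs in $J_k$. Set

$$y_t=\eta-\sum_{r=t}^N\xi_r,\qquad t\le N+1.$$

Then $y_{t+1}-y_t=\xi_t$, and the free inputs at a stage $t\in J_k\cap[1,N]$ equal $R_t^{-1}B_t^Ty_t$. Hence (4.3) holds at these stages, with $y_t^TZ_ty_t=u_t^TRu_t$. It holds trivially for $t\le0$. For $k=1$, we have $y_{N+1}=0$ and extend $y$ by $y_{N+1+j}=-y_{N+1-j}$. In all cases $y$ is harmonic on $J_k$.

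The terms of (4.1) for $u$ and $v$ coincide outside $J_k$, and $\langle u,u\rangle\le\langle v,v\rangle$. Allowing a factor two for the reflection, $E(J_k)$ is therefore at most twice the part of $\langle v,v\rangle$ that comes from $J_k$. Since $\langle h_i,v\rangle=u_i$ for $i$ in $J_k^\circ$, and each stage lies in at most three intervals $J_k$, (4.5) gives

$$\sum_i\langle h_i,v\rangle^2\le C\Gamma\langle v,v\rangle.$$

This is the claimed bound on $\widehat G$.

*Step 3: truncation.* Suppose that the states of $v$ satisfy $\xi_{\alpha-1}=0$ and, if $\beta<N$, also $\xi_\beta=0$. Then the restriction of $v$ to $J_k$ belongs to $\mathcal H_k$, and the remainder is orthogonal to $\mathcal H_k$. Hence $\Pi_kv$ vanishes on $J_k$. It follows that the $h_i$ with $i$ in $J_k^\circ$ span at most $2n$ dimensions.

Each block of $\widehat G$ for the partition $\{J_k^\circ\}$ thus has Frobenius norm at most $\sqrt{2n}\|\widehat G\|$. This remains true if entries are set to zero. Since $M\le5L$, the matrix $[\widehat G]_M$ occupies at most 11 block diagonals. We conclude that

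$$\|[G_S]_M^C\|=\|\widehat G-[\widehat G]_M\|\le(1+11\sqrt{2n})\|\widehat G\|\le C\Gamma.\qquad∎$$

### 4.2. Periodic agents

We will use a finite-dimensional form of a theorem of Güntürk and Thao [5]. A proof is included for completeness.

LEMMA 4.3. *Let $\mathcal T$ be a finite set of symmetric matrices with $0\preceq T\preceq I$. If $z_j=T_jz_{j-1}$ with $T_j\in\mathcal T$, then $\sum_j|z_j-z_{j-1}|\le C_{\mathcal T}|z_0|$.*

*Proof.* We use induction on $|\mathcal T|$, with constants that depend on $\mathcal T$. We may assume that $z_0$ lies in the sum of the ranges of the matrices $I-T$, since the orthogonal component never changes. Divide the iteration into rounds, each ending as soon as all members of $\mathcal T$ have been used. By induction, a round that starts at $z$, complete or not, has path length at most $C|z|$. It suffices to show that a complete round contracts the norm by a fixed factor.

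Let the round end at $z'$, and set $\delta^2=|z|^2-|z'|^2$. Each step has length at most $\delta$, because $|(I-T)x|^2\le|x|^2-|Tx|^2$. Number the matrices $T_{(1)},T_{(2)},\dots$ in order of first use. Let $\Pi_r$ be the orthogonal projector onto the sum of the ranges of $I-T_{(1)},\dots,I-T_{(r)}$, with $\Pi_0=0$.

Until $T_{(r+1)}$ is used, $(I-\Pi_r)z_j$ is constant and $|z_j|\le|z|$. Thus $|z_j-z|\le2|\Pi_rz|$, and so $|(I-T_{(r+1)})z|\le\delta+2|\Pi_rz|$. Seminorms on $\mathbb R^n$ with the same kernel are equivalent, which gives

$$|\Pi_{r+1}z|\le C\big(|\Pi_rz|+|(I-T_{(r+1)})z|\big)\le C(\delta+|\Pi_rz|).$$

Iterating yields $|z|\le C\delta$, which is the required contraction. ∎

THEOREM 4.4. *For a periodic lossless agent, $\varepsilon(M)\asymp1/M$.*

*Proof.* By Theorem 3.6 and Lemma 4.2, it suffices to prove (4.5) with $\Gamma=C/L$. Let $y$ be harmonic on $J=[\alpha,\beta]$, with values in $V(J)$. The vectors $b_i$ and the matrices $T_t=(I+Z_t/2)^{-1}$ take finitely many values. In particular $\sigma\ge c$, and (4.4) gives

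$$|y_\alpha|^2+|y_\beta|^2\le CL\,E(J).\tag{4.6}$$

For $\alpha<t<\beta$, equation (4.3) reads $y_t=\frac12T_t(y_{t-1}+y_{t+1})$. This boundary value problem has a unique solution, since its original form is positive definite. We split $y$ into the solutions with boundary values $(y_\alpha,0)$ and $(0,y_\beta)$, and treat the first, denoted by $y'$.

Let $X_j$ be a simple random walk with $X_0=\alpha$. Let $\zeta$ be the first time $j\ge1$ at which $X_j\notin(\alpha,\beta)$. Set $z_0=y_\alpha$ and $z_j=T_{X_j}z_{j-1}$. Then

$$y_t'=\mathbb E\sum_{1\le j<\zeta}\mathbf 1\{X_j=t\}\,z_j,\qquad\alpha<t<\beta.$$

Indeed, the series converges absolutely, and conditioning on the preceding position shows that it solves the boundary value problem.

Now $Z_{X_j}z_j=2(z_{j-1}-z_j)$, and the walk reaches $J^\circ$ before time $\zeta$ with probability at most $1/L$. Lemma 4.3 therefore gives $\sum_{t\in J^\circ}|Z_ty_t'|\le C|y_\alpha|/L$. The other solution is treated symmetrically. By (4.2) and (4.6),

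$$U(J^\circ)\le C\Big(\sum_{t\in J^\circ}|Z_ty_t|\Big)^2\le\frac CL\,E(J).\qquad∎$$

### 4.3. Nonperiodic agents

In the nonperiodic case, we need explicit dependence on $\sigma$. Our tool is the convexity of the norm of a harmonic sequence. For $y$ harmonic on $J=[\alpha,\beta]$, we write

$$\xi_t=y_{t+1}-y_t,\quad a_t=|y_t|,\quad\nu_t=a_{t+1}-2a_t+a_{t-1},\quad s=\max(|\xi_{\alpha-1}|,|\xi_\beta|).$$

For an interval $K\subset J$, let $\bar a_K=\max_{t\in K}a_t$.

PROPOSITION 4.5. *Let $y$ be harmonic on $J$, and let $K\subset J$ be an interval.*

1. *We have $\nu_t\ge0$ on $J$, $\sum_{t\in J}\nu_t\le2s$, and $|a_{t+1}-a_t|\le s$ for $\alpha-1\le t\le\beta$.*
2. *We have $E(K)\le2s\,\bar a_K$.*
3. *If $y_t\in V(K)$ and $a_t\ge\bar a_K/2$ for all $t\in K$, then $\sigma(|K|)^2\bar a_K\le C|K|\sum_{t\in K}\nu_t$.*

*Proof.* If $y_t=0$, then clearly $\nu_t\ge0$. Otherwise, multiply (4.3) by $\hat y_t^T$, where $\hat y_t=y_t/a_t$, to obtain

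$$\nu_t=a_t\hat y_t^TZ_t\hat y_t+(a_{t+1}-\hat y_t^Ty_{t+1})+(a_{t-1}-\hat y_t^Ty_{t-1}).\tag{4.7}$$

All three terms are nonnegative. The slopes of $a$ are thus nondecreasing, and the first and last are at most $s$ in modulus. This proves part 1.

For $K=[t_0,t_1]$, summation by parts in (4.3) gives

$$E(K)=y_{t_1}^T\xi_{t_1}-y_{t_0}^T\xi_{t_0-1}\le a_{t_1}(a_{t_1+1}-a_{t_1})+a_{t_0}(a_{t_0-1}-a_{t_0}),$$

which proves part 2.

In part 3, we may assume that $\bar a_K>0$. For $t,t\pm1\in K$, the corresponding bracket in (4.7) equals $\frac12a_{t\pm1}|\hat y_{t\pm1}-\hat y_t|^2$. Hence $\sum_{t\in K}\nu_t$ is at least $\bar a_K/2$ times the value of $E(K)$ for the sequence $\hat y$. Applying (4.4) to $\hat y$ completes the proof. ∎

Fix positive integers $q_2,\dots,q_n$, and define

$$\Lambda_k=\prod_{j=2}^k\sigma(q_j)^{-2},\qquad\gamma_k=\sum_{j=2}^k\frac{\Lambda_{j-1}}{q_j},\tag{4.8}$$

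with $\Lambda_1=1$ and $\gamma_1=0$. The constants below do not depend on the $q_j$. The following lemma is the main estimate of the paper.

LEMMA 4.6. *Let the agent be lossless and not periodic, and let $1\le k\le n$. If $y$ is harmonic on $J$ and $\dim V(J)\le k$, then*

$$U(J)\le C\big(\Lambda_ks^2+\gamma_kE(J)\big).\tag{4.9}$$

*Proof.* We assume that $y$ takes values in $V=V(J)$ and use induction on $k$. If $\dim V\le1$, then (4.7) gives $|Z_ty_t|\le\nu_t$. By (4.2) and Proposition 4.5, $U(J)\le C(\sum_t\nu_t)^2\le Cs^2$.

Let $k\ge2$. Since $\Lambda_{k-1}\le C\Lambda_k$, we may assume that $\dim V=k$. Write $q=q_k$. Let $\mathcal K$ be the family of inclusion-minimal intervals among those $K\subset J$ with $|K|\ge2$ and $V(K)=V$.

We first show that each $t$ belongs to at most $n+3$ members of $\mathcal K$. At most two of these have two points. A member with more points has no proper subinterval that spans $V$. If $[t_0,t_1]$ and $[t_0',t_1']$ are two such members containing $t$, with $t_0<t_0'$, then $V([t_0',t])\subsetneq V([t_0,t])$, since otherwise $[t_0',t_1]$ would span $V$. A strictly decreasing chain of subspaces has at most $n+1$ members, which proves the claim.

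In each $K\in\mathcal K$, choose an edge $t(K)$ with both ends in $K$ that minimizes $|\xi_t|$. Then $|\xi_{t(K)}|^2\le2E(K)/|K|$. Cut $J$ at all the chosen edges. No resulting piece contains a member of $\mathcal K$, so each piece either is a single point or spans fewer than $k$ dimensions. For a single point, (4.2) gives $U(\{t\})\le C|\xi_t-\xi_{t-1}|^2$. For the other pieces, we use the induction hypothesis. Summation yields

$$U(J)\le C\Lambda_{k-1}\Big(s^2+\sum_{K\in\mathcal K}\frac{E(K)}{|K|}\Big)+C\gamma_{k-1}E(J).\tag{4.10}$$

We divide $\mathcal K$ into three classes.

*Long intervals.* By the bounded overlap, the members with $|K|>q$ contribute at most $CE(J)/q$ to the sum in (4.10).

*Short intervals on which $a$ varies little.* Suppose that $|K|\le q$ and $\min_Ka\ge\bar a_K/2$. Parts 2 and 3 of Proposition 4.5 give

$$\frac{E(K)}{|K|}\le\frac{2s\,\bar a_K}{|K|}\le\frac{Cs}{\sigma(q)^2}\sum_{t\in K}\nu_t.$$

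By the bounded overlap and part 1, these members contribute at most $Cs^2/\sigma(q)^2$.

*Short intervals on which $a$ more than doubles.* Suppose that $|K|\le q$ and $\min_Ka<\bar a_K/2$. Part 1 gives $\bar a_K\le2|K|s\le2qs$. Part 2 then gives $E(K)/|K|\le2s\min(\bar a_K,2s)$.

If $2^r\le\bar a_K<2^{r+1}$ with $r\in\mathbb Z$, then $K$ contains an edge with $a<2^r$ at one end and $a\ge2^r$ at the other. By convexity, there are at most two such edges in $J$. Each $r$ therefore corresponds to at most $2(n+3)$ members, and this class contributes at most

$$Cs\sum_{r:\,2^r\le2qs}\min(2^{r+1},2s)\le Cs^2(1+\log q).$$

Since $A$ is orthogonal and not periodic, it has an eigenvalue that is not a root of unity. By Proposition 3.5, $1+\log q\le C/\sigma(q)^2$.

The sum in (4.10) is thus at most $C(s^2/\sigma(q)^2+E(J)/q)$, and (4.9) follows. ∎

THEOREM 4.7. *For a nonperiodic lossless agent and any positive integers $q_2,\dots,q_n$,*

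$$\varepsilon(M)\le C\big(\gamma_n+\Lambda_n/M\big).\tag{4.11}$$

*In particular, $\varepsilon(M)\to0$. If $\sigma(q)\ge c_1q^{-\kappa}$ for some $c_1,\kappa>0$ and all $q$, then $\varepsilon(M)=O\big(M^{-1/(2\kappa+1)^{n-1}}\big)$.*

*Proof.* Let $|J|=3L$. On each side of $J^\circ$ there are $L$ edges of $J$, and one of them satisfies $|\xi_t|^2\le E(J)/L$. Applying Lemma 4.6 to the interval between these two edges gives (4.5) with $\Gamma=C(\gamma_n+\Lambda_n/L)$. Lemma 4.2 then gives (4.11).

Choosing $q_2,\dots,q_n$ successively makes $\gamma_n$ arbitrarily small, so $\varepsilon(M)\to0$. For the last claim, define $q\ge1$ by $M=q^{(2\kappa+1)^{n-1}}$ and take $q_k=\lceil q^{(2\kappa+1)^{k-2}}\rceil$. Then $\Lambda_k=O(q^{(2\kappa+1)^{k-1}-1})$, and every term in (4.11) is $O(1/q)$. ∎

### 4.4. Oscillators

In the plane, the upper and lower bounds coincide.

THEOREM 4.8. *Every lossless agent with $n=2$ satisfies $\varepsilon(M)\asymp\omega(M)$. In particular, (1.1) holds for every oscillator.*

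*Proof.* The lower bound is Theorem 3.6, and the periodic case follows from Theorem 4.4. In the nonperiodic case, (4.11) reads

$$\varepsilon(M)\le C\Big(\frac1q+\frac1{M\sigma(q)^2}\Big)\quad\text{for every }q\ge1.\tag{4.12}$$

Let $q^*$ be the least $q$ with $M\sigma(q)^2\le q$. Then $\omega(M)\ge1/(2q^*)$. If $q^*=1$, then (4.12) with $q=1$ gives $\varepsilon(M)\le C\le C\omega(M)$. Otherwise, $q=q^*-1$ satisfies $M\sigma(q)^2>q$, and (4.12) gives $\varepsilon(M)\le C/q^*\le C\omega(M)$.

For an oscillator, the columns $A^tB$ and $A^{t+j}B$ are independent exactly when $\sin j\theta\ne0$. Their least singular value is then $|B|\sqrt{1-|\cos j\theta|}\asymp|\sin j\theta|$. For $q\ge2$, it follows that $\sigma(q)$ is comparable to the least nonzero $|\sin j\theta|$ with $1\le j<q$. Substitution in (3.4) gives (1.1). ∎

Recall that the irrationality exponent $\mu\in[2,\infty]$ of an irrational number $\theta/\pi$ is the supremum of the $\mu'$ for which $|\sin j\theta|\le j^{1-\mu'}$ holds infinitely often. The number is *badly approximable* if $\inf_jj|\sin j\theta|>0$; see [1].

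COROLLARY 4.9. *Consider oscillators for which $\theta/\pi$ is irrational.*

1. *We have $\displaystyle\liminf_{M\to\infty}\frac{\log(1/\varepsilon(M))}{\log M}=\frac1{2\mu-1}$. If $\mu=2$, then $\varepsilon(M)=M^{-1/3+o(1)}$.*
2. *We have $\varepsilon(M)\asymp M^{-1/3}$ if and only if $\theta/\pi$ is badly approximable.*
3. *For any positive function $\phi$ with $\phi(M)\to0$, a residual set of angles satisfies $\limsup_{M\to\infty}\varepsilon(M)/\phi(M)=\infty$.*

*Proof.* Suppose that $j^{\mu'-1}|\sin j\theta|$ is bounded away from zero. Then $j+M\sin^2j\theta$ is bounded below by a positive multiple of $M^{1/(2\mu'-1)}$, and (1.1) gives $\varepsilon(M)=O(M^{-1/(2\mu'-1)})$. This applies to every $\mu'>\mu$, and to $\mu'=2$ in the badly approximable case.

Conversely, (1.1) gives $\varepsilon(M)\ge c/j$ at $M=\lceil j/\sin^2j\theta\rceil$. At these values of $M$, we have $\varepsilon(M)\ge cM^{-1/(2\mu'-1)}$ whenever $|\sin j\theta|\le j^{1-\mu'}$, and also $M^{1/3}\varepsilon(M)\ge c(j|\sin j\theta|)^{-2/3}$. Together with Theorem 3.6, this proves parts 1 and 2.

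For part 3, choose $M_j\ge j$ with $\phi(M_j)\le j^{-2}$. The angles for which $0<|\sin j\theta|<M_j^{-1/2}$ holds infinitely often form a countable intersection of dense open sets. For such $j$, (1.1) gives $\varepsilon(M_j)\ge c/j$. ∎

We have $\mu=2$ for almost every $\theta$, and for algebraic irrational $\theta/\pi$ by Roth's theorem [1]. If $\ddot x+x=u$ is sampled with a rational period, then $\mu$ is the irrationality exponent of $\pi$. The bound in [15] then gives $\varepsilon(M)=O(M^{-1/14})$. The value $\mu=2$ announced in [9] would give $\varepsilon(M)=M^{-1/3+o(1)}$.

## 5. Consequences and examples

### 5.1. The quasi-Newton strategy

Consider $P$ identical agents with $F_k=I$ and equal initial states. Add an unconstrained supplier whose input $w$ has cost $|w|^2/(2\delta)$, so that $\nabla^2d=\delta I+P(W+D)^{-1}$. With full steps, the method of [6] is

$$\lambda^+=\lambda-[\nabla^2d]_M^{-1}\nabla d.$$

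Its local convergence factor is the spectral radius of the Jacobian of this map at the minimizer of $d(\cdot,\tau)$.

COROLLARY 5.1. *If $P\varepsilon(M)\le\delta/2$, then $[\nabla^2d]_M$ is positive definite for all $N,\lambda,\tau$. The supremum $r(M)$ of the local convergence factor over $N,e,\tau$ satisfies*

$$\frac{P\varepsilon(M)}{2\delta+P\|R^{-1}\|}\le r(M)\le\frac{2P\varepsilon(M)}\delta.$$

*Proof.* The eigenvalues of $X=[\nabla^2d]_M$ lie in $[\delta/2,\,2\delta+P\|R^{-1}\|]$. The Jacobian is $-X^{-1}[\nabla^2d]_M^C$, and its spectral radius is $\|X^{-1/2}[\nabla^2d]_M^CX^{-1/2}\|$. Every $\lambda$ is the minimizer for some $e$, so the bounds follow from (3.2). ∎

For fixed $P$ and $\delta$, the rates of section 4 are thus also the worst-case local convergence factors of the method. Without the supplier, no bandwidth need be safe.

PROPOSITION 5.2. *For an oscillator with irrational $\theta/\pi$ and any $M$, there are $N,e,\tau$ such that $[\nabla^2d]_M$ has a negative eigenvalue at the minimizer of $d(\cdot,\tau)$.*

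*Proof.* Let the inputs at stages $1$, $M+1$, and $M+2$ be free. The three vectors $b_i$ are pairwise independent. The inputs that return the state to zero are therefore the multiples of one vector $v$ with no zero entry. By Proposition 3.2, $W_{SS}^{-1}$ tends to a positive multiple of $vv^T$. Its truncation is congruent to

$$\begin{bmatrix}1&1&0\\1&1&1\\0&1&1\end{bmatrix},$$

which has determinant $-1$. The negative eigenvalue persists for large $N$ and, by Proposition 3.1, for small $\tau$. ∎

### 5.2. Examples without decay

The assumption of losslessness cannot simply be dropped from section 4.

*Example 5.3 (a Lyapunov stable agent).* Let $A=\operatorname{diag}(1,0)$, $B=R=I$, and $Q=\left[\begin{smallmatrix}2&1\\1&1\end{smallmatrix}\right]$. Let the first input be free at stage 1 only, with value $w$. Let the second be free at all stages, with values $v\in\mathbb R^N$. Then

$$u^TWu=(2N+1)w^2+2w\mathbf 1^Tv+2|v|^2.$$

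The $v$-block of $G_S$ is $\frac12I+\mathbf 1\mathbf 1^T/(6N+4)$. Letting $N\to\infty$ shows that $\varepsilon(M)\ge1/6$ for all $M$.

*Example 5.4 (an unstable agent).* Let $A=\operatorname{diag}(2,4)$, $B=\left[\begin{smallmatrix}1&0\\1&1\end{smallmatrix}\right]$, and $Q=R=I$. Take $S=\{(1,1),(j+1,2),(2j+1,1)\}$ with $j>M$. The inputs of bounded cost are the multiples of $v=(-4^{-j},\,1-4^{-j},\,1)$.

For this input, the first state at stage $t+1$ is $-2^{t-2j}$ for $0\le t<2j$. The second is $-4^{t-j}$ for $0\le t<j$, and $-4^{t-2j}$ for $j\le t<2j$. Both vanish afterwards, so $v^TW_{SS}v<3$. By Proposition 3.2, the entry between the last two inputs has a limit of at least $1/4$. Thus even single entries need not decay, although $B$ is invertible and $A$ has no eigenvalue on the unit circle.

## 6. Conclusions and future research directions

We have studied the banded approximation of the dual Hessian for input-constrained agents, uniformly in the horizon, the dual variables, and the barrier parameter. The worst-case error is determined up to constant factors for periodic lossless agents and for all planar lossless agents. For an oscillator, it is governed by the rational approximations of $\theta/\pi$. These are worst-case results, and they are compatible with fast decay on instances where saturation is brief.

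Several questions remain. For nonperiodic lossless agents with $n\ge3$, the bounds in Theorems 3.6 and 4.7 do not match, and the exponent for almost every set of frequencies is not determined here. For oscillators with a general weight $Q$, we have only proved the lower bound in (1.1). State constraints are not covered by our analysis.
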